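# On the Catch-Up Rate of Delayed Clients: An Exact Law for Randomly Rotated Packets of Sublinear Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A client that joins decentralized federated learning late must rebuild the model from compressed messages whose senders do not know what it has already received. We determine how fast this can be done for a fixed unit-norm model in dimension $d\to\infty$, when each packet has $o(d)$ bits and is produced by an arbitrary encoder after its own uniformly random rotation. The client has an arbitrarily weak warm start and unrestricted computation. It can reach every squared error $D$ within a prescribed download of $T(D)$ nats per parameter if and only if

$$\frac12\int_0^1\ \sup_{D\le D'<1}\frac{1/D'-1}{T(D')}\,dD\le 1 .$$

Packets that list the last bits of the positions of blockwise maxima attain the whole region. Compared with a dedicated sender, the best area under the error curve is larger by exactly $\pi^2/4$. The best uniform slowdown down to error $\varepsilon$ is $\ln\ln(1/\varepsilon)+\gamma+o(1)$, where $\gamma$ is Euler's constant. Dropping the rotation and size assumptions can save at most a factor of two in download.

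## 1 Introduction

In Decentralized Federated Learning (DFL), clients exchange compressed models with a few peers and use no server. Bai, Dong, and Qin (2025) study *delayed clients*, which enter after training has started. In their DFedCAD framework, every client clusters its weights and pushes the result to randomly chosen peers. A newcomer warms up on local data and then learns from whatever arrives. Their experiments show that this helps, but their convergence theorem does not relate the speed of adaptation to the number of bits received.

The difficulty is that a pushed message must serve clients of every age. A new arrival needs coarse information, while an older client needs fine corrections and gains little from hearing the coarse part again. A sender devoted to one client can reduce the squared error to $e^{-2\tau}$ with $\tau$ nats per parameter, for all $\tau$ at once (Equitz and Cover 1991). Averaging independent unbiased quantizations needs no knowledge of the receiver, but its error decays only like $1/\tau$. We ask:

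> *Which catch-up curves are possible when the senders know neither when a client arrived nor which packets it holds?*

We answer this exactly for a fixed model sent in independently rotated packets of $o(d)$ bits. The encoder may cluster, prune, hash, or apply any other function to the whole rotated vector. Our contributions are the following.

- **The learning curve of every such encoder.** For packets of size $\ln d\ll B\ll d$, the optimal error is governed by one concave function, the entropy profile of a packet (Theorem 1). Smaller packets can be bundled to this size.
- **The exact catch-up region.** A single integral inequality is necessary and sufficient for meeting a set of deadlines, given an arbitrarily weak warm start. An explicit family of encoders attains the region (Theorem 2).
- **Sharp prices for not knowing the receiver.** The region yields the constants $\pi^2/4$ and $\ln\ln(1/\varepsilon)+\gamma$ (Corollaries 1 and 2). For arbitrary packet streams, the same integral is correct within a factor of two, and the optimal slowdown changes by at most an additive constant (Theorem 3).

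## 2 Related Work

### 2.1 Compression and Model Broadcast in Federated Learning

Compressed gossip usually sends differences from a state that the receiver already holds (Koloskova, Stich, and Jaggi 2019). A delayed client lacks this state. Recent broadcast schemes interleave full and differential models (Hu, Chen, and Larsson 2026) or use rateless codes (Qin et al. 2026). Rotating a vector at random before quantizing it is a standard technique in distributed mean estimation (Suresh et al. 2017; Vargaftik et al. 2021). Our converse allows any encoder after the rotation and any joint decoder.

Our encoder combines two known ideas. No and Weissman (2016) compress a vector through the positions of its largest rotated entries. Discarding part of a quantizer index is the binning of Wyner and Ziv (1976), which Boufounos (2012) and Kamilov, Goyal, and Rangan (2012) applied to random projections.

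### 2.2 Multiple Descriptions and High-Dimensional Inference

When prescribed parts of a file must be recovered exactly, the cost of serving all receivers is a harmonic sum (Albanese et al. 1996; Engebretsen and Sudan 2006). For squared error, the question is a Gaussian multiple description problem. It is solved for two descriptions (Ozarow 1980) and for certain cases with two levels of receivers (Wang and Viswanath 2009).

With many levels, the closest results are the layered quantize-and-bin scheme of Puri, Pradhan, and Ramchandran (2005) and the approximation of Tian, Mohajer, and Diggavi (2009). The former suggests our integral as an achievable cost in the limit of many small descriptions. The latter determines the rate up to a constant number of bits per coordinate and description, which exceeds the size of our packets. Theorem 3 adapts their outer bound. Our main new statement is the exact converse in Theorem 2, which holds for arbitrarily many levels in the rotated class.

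Theorem 1 has the same form as the formula of Barbier et al. (2019) for generalized linear models, where each observation depends on one random projection. We use the adaptive interpolation and overlap concentration arguments of Barbier and Macris (2019). The new step is Lemma 4, which handles arbitrary functions of all $d$ coordinates with $e^{o(d)}$ values. Its spectral estimate follows an idea of Klartag and Regev (2011). Our choice of profile is analogous to curve matching for erasure codes (Ashikhmin, Kramer, and ten Brink 2004).

## 3 Problem Formulation

The established clients hold a model $\theta$, uniformly distributed on the unit sphere $S^{d-1}$. Information is measured in nats. A *packet* is a pair $M=(\Phi,m)$ with $m=\Phi(\theta)$. Here $\Phi$ is a random measurable map, independent of $\theta$, into an alphabet of size $e^B\ge2$. The client knows $\Phi$ through a shared seed, so only the $B$ nats of $m$ are charged. A *code* specifies a stream of packets for every large $d$.

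**Assumption 1 (Independent Rotations).** The maps $\Phi_1,\Phi_2,\dots$ are independent copies of $\theta\mapsto\phi(O\theta,\omega)$. The matrix $O$ is Haar distributed on the orthogonal group, $\omega$ is an independent seed, and $\phi$ is arbitrary.

**Assumption 2 (Sublinear Packets).** $B=o(d)$.

Under Assumption 1, only the number of packets received matters, provided arrivals and losses are independent of the packets. By symmetry, the error defined below is also the same for every fixed $\theta$.

We represent the client's local warm-up by
$$Y_a=\sqrt{ad}\,\theta+Z,\qquad Z\sim N(0,I_d).$$
Let $D_s(a)$ be the minimum of $\mathbb E\|\theta-\hat\theta\|^2$ over all estimators based on $Y_a$ and $s$ packets.

A *deadline function* is a nonincreasing map $T:(0,1)\to(0,\infty]$. It is *achievable* by a class of codes if, for every $\delta>0$, some code in the class satisfies
$$\limsup_{d\to\infty}D_{\lfloor T(D)d/B\rfloor}(\delta)\le D+\delta\qquad\text{for all $D$ with }T(D)<\infty .$$
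Thus one stream must meet all deadlines. The *cost* of $T$ is
$$C(T)=\frac12\int_0^1P(D)\,dD,\qquad P(D)=\sup_{D\le D'<1}\frac{1/D'-1}{T(D')} .$$

## 4 Catch-Up via Entropy Profiles

### 4.1 Overview

We first measure how much a fresh packet tells a client whose uncertainty is Gaussian. We then show that the same quantity governs the actual client, although its posterior may be far from Gaussian. This function is always concave, and our encoder approximates every normalized concave shape. Code design therefore reduces to choosing one function.

### 4.2 The Entropy Profile

Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $z=\sqrt{1-D}\,g+\sqrt D\,g'$. The *entropy profile* of a packet is
$$\psi_d(D)=\frac1B\,H\big(\Phi(z/\|z\|)\,\big|\,\Phi,g\big).$$

**Lemma 1 (Concavity).** *The function $\psi_d$ is nondecreasing and concave on $(0,1]$, with values in $[0,1]$.*

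Such functions are $1/\eta$-Lipschitz on $[\eta,1]$. Hence every sequence of them has a subsequence that converges locally uniformly on $(0,1]$.

### 4.3 The Folded Top-1 Encoder

**Algorithm 1.** The parameters are an integer $\ell\ge1$ and scales $\lambda_1,\dots,\lambda_J\in(0,1]$.

1. Draw a fresh Haar matrix $O$.
2. From the leading coordinates of $O\theta$, cut $\lceil\sqrt d\rceil$ disjoint blocks of size $2^{\lceil\ell/\lambda_j\rceil}$ for each $j$.
3. In every block, find the position of the largest entry.
4. Push the last $\ell$ bits of each position.

For fixed parameters, $B=\Theta(\sqrt d)$. The next lemma says that a block of scale $\lambda$ is fully informative until the client's error falls to $\lambda$.

**Lemma 2 (Profile of Algorithm 1).** *The profile of Algorithm 1 does not depend on $d$. As $\ell\to\infty$, it converges uniformly on $[0,1]$ to $\frac1J\sum_j\min(D/\lambda_j,1)$.*

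### 4.4 Catch-Up Analysis

The proofs are in Appendices A–E. Write
$$A(D)=\tfrac12\big(\ln(1/D)-1+D\big).$$

**Theorem 1 (Learning Curve).** *Let Assumption 1 hold with $\ln d=o(B)$ and $B=o(d)$. Suppose that $\psi_d\to\psi$ on $(0,1]$ and $sB/d\to\tau<\infty$. For $a>0$, put*
$$\Psi_a(D)=A(D)+\tfrac12aD+\tau\psi(D).$$
*Then*
$$\frac1dI(\theta;M_1,\dots,M_s,Y_a)\to\min_{0<D\le1}\Psi_a(D).$$
*Every limit point of $D_s(a)$ lies between the smallest and the largest minimizer of $\Psi_a$.*

**Theorem 2 (Exact Catch-Up Region).** *A deadline function $T$ is achievable under Assumptions 1 and 2 if and only if $C(T)\le1$. Algorithm 1 suffices for every such $T$.*

The converse also applies when each packet is computed from a copy of $\theta$ with its own independent, rotation-invariant additive perturbation. The rotated perturbation can be placed in the seed, and revealing it only helps the client.

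To measure what the assumptions cost, we also consider *arbitrary streams*. These are periodic sequences of packets with any period, any packet size, and any dependence among the maps $\Phi_t$. The client arrives at a uniformly random known time and receives every later packet.

**Theorem 3 (Arbitrary Streams).** *If $T$ is achievable by arbitrary streams, then $C(T)\le2$, so Algorithm 1 achieves $2T$. If moreover $T(D)=\frac\kappa2\ln(1/D)$ on $[\varepsilon,1)$, then $\kappa\ge\ln\ln(1/\varepsilon)-O(1)$ as $\varepsilon\to0$.*

## 5 Consequences for Delayed Clients

### 5.1 Cumulative Error

The integral $\int_0^1T(D)\,dD$ is the area under the guaranteed error curve. It equals $1/2$ for a dedicated sender.

**Corollary 1.** *Under Assumptions 1 and 2, the minimum of $\int_0^1T$ over achievable $T$ is $\pi^2/8$. It is attained by the curve $D=1/(1+(4\tau/\pi)^2)$.*

*Proof.* By Cauchy–Schwarz,
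$$\frac{\pi^2}4=\Big(\int_0^1\sqrt{1/D-1}\,dD\Big)^2\le2C(T)\int_0^1T .$$
The function $T(D)=\frac\pi4\sqrt{1/D-1}$ gives equality and has cost 1. ∎

### 5.2 Uniform Slowdown

Say that the *slowdown* is $\kappa$ down to error $\varepsilon$ if $T(D)=\frac\kappa2\ln(1/D)$ on $[\varepsilon,1)$ and $T=\infty$ below $\varepsilon$.

**Corollary 2.** *Let $\Lambda=\ln(1/\varepsilon)$. Under Assumptions 1 and 2, the least achievable slowdown is*
$$\kappa^*(\varepsilon)=\int_0^\Lambda\frac{1-e^{-u}}u\,du+\frac{1-\varepsilon}\Lambda=\ln\ln\frac1\varepsilon+\gamma+o(1)\qquad(\varepsilon\to0).$$

*Proof.* Since $(e^u-1)/u$ increases, $P(e^{-u})=2(e^u-1)/(\kappa u)$ for $u\le\Lambda$, and $P$ is constant below $\varepsilon$. Integrating gives $C(T)=\kappa^*(\varepsilon)/\kappa$. ∎

| Scheme | Error after $\tau$ nats per parameter | Area |
|---|---|---|
| Dedicated sender | $e^{-2\tau}$ | $1/2$ |
| Top-1 without folding ($\lambda=1$, $\ell\to\infty$) | $1/(1+2\tau)$ | $\infty$ |
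| Folded Top-1, best area | $1/(1+(4\tau/\pi)^2)$ | $\pi^2/8$ |
| Folded Top-1, best slowdown | $e^{-2\tau/\kappa^*(\varepsilon)}$, down to $\varepsilon$ | – |

*Table 1: Limiting catch-up curves. The last three need no knowledge of the receiver.*

## 6 Conclusion

For a fixed model sent in independently rotated packets of sublinear size, one integral decides which catch-up curves a delayed client can be promised. Exponential catch-up to unlimited accuracy is impossible, but its price down to error $\varepsilon$ is only doubly logarithmic.

Our results concern information, and we have not bounded the running time of the decoder. They do not treat a model that moves during catch-up. Unrotated messages of linear size, such as those of DFedCAD, fall outside the exact law and are covered by Theorem 3 only.

## Appendix A: Tools and Profiles

### A.1 Standard Facts

**(F1)** (Guo, Shamai, and Verdú 2005.) If $Z$ is independent of $(\theta,W)$, then $\partial_aI(\theta;W,Y_a)=\frac d2\,\mathrm{mmse}(\theta\mid W,Y_a)$. The right side is nonincreasing in $a$.

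**(F2)** (Beckner 1992.) If $f=\sum_kf_k$ is the spherical harmonic expansion of $f$ and $0\le r\le1$, then $\sum_kr^k\|f_k\|_2^2\le\|f\|_{1+r}^2$. The norms use the uniform probability measure.

**(F3)** If $m$ takes $e^B$ values, then $X=-\ln\Pr(m\mid W)$ satisfies $\Pr(X>B+x)\le e^{-x}$, by a union bound. Hence $\mathbb EX^2\le(B+2)^2$.

**(F4)** Changing the law of $(m,W)$ by $\eta$ in total variation changes $H(m\mid W)$ by at most $\eta B+\ln2$. To see this, write both laws as mixtures with a common component of weight $1-\eta$.

**(F5)** Let $\chi$ have a fixed density on $(0,\pi)$. Let $(r_d,\beta_d)$ be independent of $\chi$ and tend in probability to $(r,0)$, with $r>0$. Then $r_d\cos(\chi-\beta_d)\to r\cos\chi$ in total variation. This follows from the continuity of translations and dilations in $L^1$.

We also use the identity
$$\tfrac12\ln(1+y)=\min_{0<D\le1}\big[A(D)+\tfrac12yD\big]\qquad(y\ge0),\tag{1}$$
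where the minimum is attained at $D=1/(1+y)$.

### A.2 Proof of Lemma 1

Fix $\Phi$, extend it to be constant on rays, and discard cells of measure zero. Let $(X_q)$ be standard Brownian motion in $\mathbb R^d$, and put $u_i(q,x)=\Pr(\Phi(X_1)=i\mid X_q=x)$. The conditional entropy at $D=1-q$ is $-\mathbb E\sum_iu_i\ln u_i$, evaluated at $(q,X_q)$.

By Itô's formula, its derivative in $q<1$ is
$$-\frac12\,\mathbb E\sum_i\frac{\|\nabla u_i\|^2}{u_i}\le0 .$$
Each summand is at most $1/(1-q)$, by Cauchy–Schwarz. The pair $(u_i,\nabla u_i)(q,X_q)$ is a martingale, and $(u,v)\mapsto\|v\|^2/u$ is convex. The derivative is therefore nonincreasing in $q$. Averaging over $\Phi$ finishes the proof. ∎

### A.3 Proof of Lemma 2

Positions of maxima are unchanged by scaling, and the coordinates of $Og$ and $Og'$ are independent standard Gaussians. The entropy is thus a sum over blocks that do not depend on $d$.

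Consider one block of size $N$. Let $L=2^\ell$, let $j^*$ be the position of the maximum of $z$, and let $m=j^*\bmod L$. It suffices to show, for fixed $D\in(0,1)$, that
$$H(m\mid g)=\min(D\ln N,\ln L)+o(\ln N).$$
The cases $D=0,1$ are immediate, and monotonicity upgrades pointwise convergence to uniform convergence.

Put $q=1-D$ and $t=\sqrt{2\ln N}$, and fix a small $\eta>0$. We have $z_{j^*}/t\to1$ in probability. Since $g-\sqrt q\,z$ is independent of $z$, also $g_{j^*}/t\to\sqrt q$.

*Upper bound.* With probability tending to one, $j^*$ lies in $\{j:g_j\ge(\sqrt q-\eta)t\}$. This set has expected size at most $N^{D+2\eta}$. Hence $H(m\mid g)\le(D+2\eta+o(1))\ln N$. Also $H(m\mid g)\le\ln L$.

*Lower bound.* The event $E=\{z_{j^*}\ge(1-\eta)t,\ g_{j^*}\le(\sqrt q+\eta)t\}$ has probability tending to one. On $E$ we have $\sqrt D\,g'_{j^*}\ge(D-2\eta)t$, so
$$\pi_j:=\Pr(j^*=j,\,E\mid g)\le N^{-D+4\eta}.$$
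By exchangeability, we may replace the residue classes by a known, uniformly random partition into $L$ equal classes. Two distinct positions then share a class, written $j'\sim j$, with probability at most $1/L$. Conditioning on $\mathbf 1_E$ and applying Jensen's inequality over the partition gives
$$H(m\mid g)\ge-\mathbb E\sum_j\pi_j\ln\sum_{j'\sim j}\pi_{j'}-1\ge-\Pr(E)\ln\big(N^{-D+4\eta}+L^{-1}\big)-1 .$$
Let $\ell\to\infty$ and then $\eta\to0$. ∎

## Appendix B: The Information in One Packet

**Lemma 3 (Nearly Orthogonal Pairs).** *Let $n\ge3$, and let $(x,x')$ be a uniform pair on $S^{n-1}$ with fixed inner product $t$, where $|t|\le\delta<1/2$. For sets $\mathcal A,\mathcal A'$ of measures $w,w'$,*
$$\Pr(x\in\mathcal A,\ x'\in\mathcal A')\le(ww')^{1/(1+2\delta)}+2e^{-(n-1)\delta^2/2}\sqrt{ww'}.$$

*Proof.* The operator $f\mapsto\mathbb E[f(x')\mid x]$ multiplies harmonics of degree $k$ by the normalized Gegenbauer polynomial at $t$. By Laplace's integral, this multiplier equals $\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\xi)^k$, where $\xi$ is a coordinate of a uniform point on $S^{n-2}$. The base has modulus at most $\min(1,\delta+|\xi|)$. Hence the multiplier has modulus at most
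$$(2\delta)^k+\Pr(|\xi|>\delta)\le(2\delta)^k+2e^{-(n-1)\delta^2/2}.$$
Expand both indicators in harmonics, and apply Cauchy–Schwarz and (F2). ∎

Call an observation $W$ *isotropic* if the law of its posterior, viewed as a random measure on the sphere, is invariant under orthogonal maps. A *replica* $\theta'$ is a draw from the posterior that is independent of $\theta$ given $W$. A sequence of observations has *level* $D$ if $\langle\theta,\theta'\rangle\to1-D$ in probability.

**Lemma 4 (Only the Error Level Matters).** *Let $\ln d=o(B)$, $B=o(d)$ and $D\in(0,1)$. Let $W$ be isotropic, and let $M=(\Phi,m)$ be a fresh packet as in Assumption 1. If both $W$ and $(W,M)$ have level $D$, then*
$$H(m\mid\Phi,W)=B\psi_d(D)+o(B).$$

*Proof.* Put $q=1-D$. Fix $\eta>0$ so small that $\delta:=5\eta^2/D<1/4$. Let $\alpha$ be uniform on $[\eta,2\eta]$, and let $\mu$ be the law of $\sqrt q\cos\alpha$.

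The law of a rotation-invariant pair of unit vectors $(\theta,c)$ is determined by the law of $\rho=\langle\theta,c\rangle$. For the pair with $\rho\sim\mu$, taken independent of $\Phi$, define
$$H^+=H(m\mid\Phi,c),\qquad H^-=H(m\mid\Phi,c,\rho).$$
These numbers do not depend on $W$. By (F4), they change by $o(B)$ if $\mu$ is changed by $o(1)$ in total variation.

*Step 1: $H^-\ge H^+-o(B)$.* Fix an integer $J$. Draw uniformly random orthonormal vectors $v_1,\dots,v_J\perp c$, and set $c_j=c\cos(1/d)+v_j\sin(1/d)$. Then
$$\rho_j:=\langle\theta,c_j\rangle=\rho\cos(1/d)+\sqrt{1-\rho^2}\,\xi_j\sin(1/d),$$
where the $\xi_j$ are coordinates of an independent uniform point on $S^{d-2}$. The vector $(\rho_j)_j$ is independent of $V=(\Phi,c,v_1,\dots,v_J)$.

Each $\rho_j$ has differential entropy $h(\rho_j)\le\ln2$. The density of $(\xi_j)_j$ is at most $d^{J/2}$, and $1-\rho^2\ge D$. Conditioning on $\rho$ therefore gives $h(\rho_1,\dots,\rho_J)\ge-O(J\ln d)$. Consequently,
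$$\sum_jI(m;\rho_j\mid V)\le I(m;\rho_1,\dots,\rho_J\mid V)+\sum_jh(\rho_j)-h(\rho_1,\dots,\rho_J)\le B+O(J\ln d).$$
The terms on the left are equal, so
$$H(m\mid\Phi,c_1,\rho_1)\ge H(m\mid V,\rho_1)\ge H^+-B/J-O(\ln d).$$
By (F5) with $\chi=\arccos\rho$, the law of $\rho_1$ tends to $\mu$ in total variation. The left side is thus $H^-+o(B)$. Since $J$ is arbitrary, the claim follows.

*Step 2: upper bound.* Let $U=\mathbb E[\theta\mid W]$, and let $u=U/\|U\|$, chosen uniformly if $U=0$. Taking conditional expectations in the definition of level gives $\|U\|^2\to q$ and $\langle\theta,U\rangle\to q$. Hence $\langle\theta,u\rangle\to\sqrt q$ in probability.

From now on, let $c=u\cos\alpha+v\sin\alpha$, where $v$ is a uniform unit vector orthogonal to $u$ and $\alpha$ is drawn independently. The pair $(\theta,c)$ is rotation invariant. By (F5), the law of $\rho=\langle\theta,c\rangle$ tends to $\mu$ in total variation. Since $c$ is generated from $W$,
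$$H(m\mid\Phi,W)\le H^++o(B).$$

*Step 3: lower bound.* Let $\theta'$ be a replica given $(W,M)$. Then $\Phi(\theta')=\Phi(\theta)$ almost surely, and
$$H(m\mid\Phi,W)=I(\theta';M,\theta\mid W)\ge I(\theta';\Phi\mid W,\theta)\ge I(\theta,\theta',c;\Phi).\tag{2}$$
The equality holds because $(\theta',W,M)$ has the law of $(\theta,W,M)$ and $\theta'$ is independent of $\theta$ given $(W,M)$. The last step uses the independence of $\Phi$ and $(\theta,W)$, followed by data processing.

Let $\rho'=\langle\theta',c\rangle$, and let $t$ be the cosine between the components of $\theta$ and $\theta'$ orthogonal to $c$. Both $\rho$ and $\rho'$ equal $\sqrt q\cos\alpha+o_P(1)$, and $\langle\theta,\theta'\rangle\to q$. Thus
$$t=\frac{q\sin^2\alpha}{1-q\cos^2\alpha}+o_P(1),$$
so the event $G=\{|\rho|,|\rho'|<1,\ |t|\le\delta\}$ has probability tending to one.

Let $w_i$ and $w'_i$ be the fractions of the spheres $\{\langle x,c\rangle=\rho\}$ and $\{\langle x,c\rangle=\rho'\}$ on which $\Phi=i$. Put $\zeta=\frac1{1+2\delta}-\frac12$. Define a test function $R$ as follows.

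- Outside $G$, let $R=0$.
- On $G$, let $R=-\zeta\ln(w_iw'_i)$ if $\Phi(\theta)=\Phi(\theta')=i$.
- On $G$, let $R=-\infty$ if $\Phi(\theta)\ne\Phi(\theta')$.

Let $\mathbb E_\otimes$ denote expectation when $\Phi$ is made independent of the rotation-invariant triple $(\theta,\theta',c)$. Under this law, given $(\Phi,c,\rho,\rho',t)$, the two normalized orthogonal components form a uniform pair on $S^{d-2}$ with inner product $t$. Lemma 3 and $\sum_i\sqrt{w_iw'_i}\le1$ give
$$\mathbb E_\otimes e^R\le1+2e^{B-(d-2)\delta^2/2}=1+o(1).$$

Under the true law, $-\ln w_m$ and $-\ln w'_m$ both have mean $H(m\mid\Phi,c,\rho)=H^-+o(B)$. By (F3), the complement of $G$ contributes $o(B)$ to these means. The Donsker–Varadhan inequality bounds the right side of (2) from below by $\mathbb ER-\ln\mathbb E_\otimes e^R$. Using Step 1 and $2\zeta\ge1-4\delta$, we get
$$H(m\mid\Phi,W)\ge2\zeta H^--o(B)\ge H^+-4\delta B-o(B).$$

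*Step 4: comparison with the profile.* The vector $g$ of Section 4.2 is an isotropic observation of $\theta=z/\|z\|$. For two independent draws given $g$, any fixed deviation of their inner product from $q$ has probability $e^{-\Omega(d)}$.

Now condition also on $M$. Cells of conditional mass below $e^{-2B}$ have total mass at most $e^{-B}$. On the other cells, the law of the pair has density at most $e^{2B}$ with respect to two independent draws given $g$. The same deviation therefore has probability at most $e^{-B}+e^{2B-\Omega(d)}\to0$.

So $g$ and $(g,M)$ have level $D$, and Steps 2 and 3 apply to $g$ as well. Hence $H(m\mid\Phi,W)$ and $B\psi_d(D)$ differ by at most $4\delta B+o(B)$. Let $\eta\to0$. ∎

## Appendix C: Proof of Theorem 1

Write $b=B/d$, and let $S$ be the total number of packets, so that $bS\to\tau$. For $s\le S$, let $W_{s,a}=(M_1,\dots,M_s,Y_a)$ and $f_s(a)=I(\theta;W_{s,a})/d$. The observation $W_{s,a}$ is isotropic.

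By (F1), $f_s$ is concave and $f_s'=D_s/2\in[0,1/2]$. The posterior mean given $Y_a$ alone is parallel to $Y_a$, and the squared cosine between $\theta$ and $Y_a$ tends to $a/(1+a)$. Therefore
$$D_0(a)\to\frac1{1+a},\qquad f_0(a)\to\tfrac12\ln(1+a)\quad\text{locally uniformly.}\tag{3}$$

Fix a compact interval $\mathcal I\subset(0,\infty)$. For $a\in\mathcal I$ and $s\le S$, the errors $D_s(a)$ stay in a compact subset of $(0,1)$. Indeed, a linear estimator gives $D_s(a)\le1/(1+a)$. In the other direction, an estimator of error $D<1/2$ is within distance $\sqrt{2D}$ of $\theta$ with probability at least $1/2$. For an independent estimator, this probability is at most $(2D)^{(d-1)/2}$. Data processing then gives
$$\tfrac14\ln\frac1{2D_s(a)}\le(1+o(1))f_s(a)+o(1)=O(1).$$

### C.1 Concentration of the Overlap

**Lemma 5.** *Let $v_s(a)=\operatorname{Var}\langle\theta,\theta'\rangle$, where $\theta'$ is a replica given $W_{s,a}$. Then $\max_{s\le S}\int_{\mathcal I}v_s(a)\,da\to0$.*

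*Proof.* Put $r=\sqrt a$, and let $\sigma$ be the uniform probability measure on the sphere. Let $\mathcal C$ be the set of points consistent with the $s$ packets, and define
$$\Gamma(r)=\frac1d\ln\int_{\mathcal C}\exp\big(r\sqrt d\,\langle Z,x\rangle+r^2d\,\langle\theta,x\rangle\big)\,d\sigma(x).$$
The law of $\Gamma(r)$ given $\theta$ does not depend on $\theta$. As a function of $Z$, it is $r/\sqrt d$-Lipschitz. Deleting packet $i$ changes $d\,\Gamma$ by minus the logarithm of the conditional probability of $m_i$ given $\Phi_i$ and the other observations. The Efron–Stein and Gaussian Poincaré inequalities, together with (F3), give
$$\operatorname{Var}\Gamma(r)\le\frac{r^2}d+\frac{S(B+2)^2}{d^2}=o(1).$$

Let $Q=\langle\theta,\theta'\rangle$ and $X=\langle Z,\theta'\rangle/\sqrt d+2rQ$. Use the subscript "post" for averages over $\theta'$ alone. Then
$$\Gamma'=\mathbb E_{\rm post}X,\qquad\Gamma''=d\operatorname{Var}_{\rm post}X+2\,\mathbb E_{\rm post}Q,\qquad|\Gamma'|\le\|Z\|/\sqrt d+2r .$$
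Integrating over the relevant range of $r$ gives $\int\mathbb E\operatorname{Var}_{\rm post}X\,dr=O(1/d)$.

The function $\Xi=\Gamma+r^2$ is convex. With $\bar\Xi=\mathbb E\Xi$, convexity gives, for small $\eta>0$,
$$|\Xi'(r)-\bar\Xi'(r)|\le\bar\Xi'(r+\eta)-\bar\Xi'(r-\eta)+\frac1\eta\sum_{r'\in\{r-\eta,\,r,\,r+\eta\}}|\Xi(r')-\bar\Xi(r')| .$$
The difference of derivatives on the right is bounded and has integral $O(\eta)$. So $\int\operatorname{Var}\Gamma'\,dr\le O(\eta)+o(1)$. Letting $\eta\to0$, we obtain $\int\operatorname{Var}X\,dr\to0$.

Finally, let $\theta''$ be a second replica. Gaussian integration by parts in $Z$ gives
$$\operatorname{Cov}(Q,X)=2r\operatorname{Var}Q-r\operatorname{Cov}\big(Q,\langle\theta',\theta''\rangle\big)\ge r\operatorname{Var}Q,$$
because $\langle\theta',\theta''\rangle$ has the law of $Q$. By Cauchy–Schwarz, $\operatorname{Var}Q\le\operatorname{Var}X/r^2$. All estimates are uniform in $s$. ∎

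### C.2 The Recursion

Since $f_{s+1}(a)-f_s(a)=H(m_{s+1}\mid\Phi_{s+1},W_{s,a})/d$, we can write
$$f_{s+1}(a)=f_s(a)+b\big[\psi(D_s(a))+e_s(a)\big],\qquad|e_s(a)|\le1 .\tag{4}$$
We claim that
$$b\sum_{s<S}\int_{\mathcal I}|e_s(a)|\,da\to0 .\tag{5}$$

Let $\Delta_s=v_s+v_{s+1}+D_s-D_{s+1}\ge0$. By Lemma 5 and telescoping, $b\sum_{s<S}\int_{\mathcal I}\Delta_s\to0$.

Consider any sequence $(d,s,a)$ with $d\to\infty$, $a\in\mathcal I$ and $\Delta_s(a)\to0$. Pass to a subsequence on which $D_s(a)\to D\in(0,1)$. Since $\mathbb E\langle\theta,\theta'\rangle=1-D_s(a)$, both $W_{s,a}$ and $W_{s+1,a}$ have level $D$. Lemma 4 gives $e_s(a)\to0$.

Thus $|e_s|$ is uniformly small whenever $d$ is large and $\Delta_s$ is small. Markov's inequality now proves (5).

### C.3 Solving the Recursion

Let $F(a)=\min_D\Psi_a(D)$. Both $f_S$ and $F$ are $\frac12$-Lipschitz. It therefore suffices to bound the average of $f_S(a')$ over $a'\in[a,a+\eta]$, for small $\eta>0$.

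*Upper bound.* Let $D$ minimize $\Psi_a$, and let $p/2\ge0$ be the left derivative of $\psi$ at $D$. Put $a_s=a'+bp(S-s)$. Concavity of $f_s$ gives $f_s(a_s)-f_s(a_{s+1})\ge\frac12bpD_s(a_s)$. Combining this with (4) and the tangent bound for $\psi$ at $D$,
$$f_{s+1}(a_{s+1})-f_s(a_s)\le b\Big[\psi(D)-\frac{pD}2+|e_s(a_{s+1})|\Big]+\frac{bp}2\big[D_s(a_{s+1})-D_s(a_s)\big].$$
The integral of the last bracket over $a'$ is at most $bp$, so these terms contribute $O(b)$ in total. Sum over $s$ and use (3), (5) and (1). On average over $a'$,
$$f_S(a')\le\tfrac12\ln(1+a'+\tau p)+\tau\psi(D)-\tfrac12\tau pD+o(1)\le F(a)+\tfrac12\eta+o(1).$$

*Lower bound.* Choose $K\ge1$ with $A(1/K)\ge F(a)$, and put $\tilde\psi(D)=\min(\psi(D),KD)$. This function is concave. Let $p(D)\in[0,2K]$ be twice its left derivative, which is nonincreasing in $D$.

Starting from $a_S=a'$, define backwards
$$\tilde D_s=D_s(a_{s+1}),\qquad p_s=p(\tilde D_s),\qquad a_s=a_{s+1}+bp_s .$$
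All these points lie in a fixed compact interval $\mathcal I$. Since $p\circ D_s$ is nondecreasing, each map $a'\mapsto a_s$ is increasing and does not shrink distances. Hence
$$\int|e_s(a_{s+1})|\,da'\le\int_{\mathcal I}|e_s| .$$

Concavity gives $f_s(a_s)\le f_s(a_{s+1})+\frac12bp_s\tilde D_s$. By (4) and the tangent bound for $\tilde\psi$ at $\tilde D_s$, every $D\in(0,1]$ satisfies
$$f_{s+1}(a_{s+1})-f_s(a_s)\ge b\Big[\tilde\psi(\tilde D_s)-\frac{p_s\tilde D_s}2-|e_s(a_{s+1})|\Big]\ge b\Big[\tilde\psi(D)-\frac{p_sD}2-|e_s(a_{s+1})|\Big].$$
Take $D=1/(1+a_0)$, where $a_0=a'+b\sum_sp_s$, and sum over $s$. By (3) and the equality case of (1),
$$f_S(a')\ge A(D)+\tfrac12a'D+\tau\tilde\psi(D)-b\sum_s|e_s(a_{s+1})|-o(1).$$
The first three terms total at least $F(a)$. This is clear if $\tilde\psi(D)=\psi(D)$. Otherwise $D<1/K$, and $A(D)\ge F(a)$. By (5), the average of $f_S$ is at least $F(a)-o(1)$.

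Hence $f_S\to F$ on $(0,\infty)$. These functions are concave, so the limit points of $D_S(a)=2f_S'(a)$ lie between $2F'_+(a)$ and $2F'_-(a)$. By the envelope theorem, these two numbers are the smallest and the largest minimizer of $\Psi_a$. ∎

## Appendix D: Proof of Theorem 2

Write $x(D)=1/D-1=-2A'(D)$.

### D.1 Necessity

Suppose that $T$ is achievable, and fix $\delta>0$ and a corresponding code.

If $B<\sqrt d$, bundle $\lceil\sqrt d/B\rceil$ packets into one. The bundle satisfies Assumption 1, with rotation $O_1$ and with the matrices $O_iO_1^\top$ included in the seed. Rounding up to whole bundles only helps the client and costs $o(d)$ nats. So Theorem 1 applies along a subsequence, with some limiting profile $\psi^\delta$. For every $D$ with $T(D)<\infty$, the function
$$D'\mapsto A(D')+\tfrac12\delta D'+T(D)\psi^\delta(D')$$
has a minimizer that is at most $D+\delta$.

For each $D$, these minimizers are bounded away from zero as $\delta\to0$, because $A(0+)=\infty$. Let $\delta\to0$ along a sequence on which $\psi^\delta\to\psi$ locally uniformly. Denote by $D^*(\tau)$ the smallest minimizer of $A+\tau\psi$. We obtain
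$$D^*(T(D))\le D\qquad\text{whenever }T(D)<\infty .\tag{6}$$

We need three properties of $D^*$.

1. *It is nonincreasing.* Let $\tau<\tau'$. Adding the two optimality inequalities gives $\psi(D^*(\tau'))\le\psi(D^*(\tau))$. If $D^*(\tau')>D^*(\tau)$, the strict decrease of $A$ would contradict optimality at $\tau$.

2. *Where $D^*(\tau)<1$, the ratio $x(D^*(\tau))/\tau$ is nondecreasing.* At an interior minimum of $A+\tau\psi$, the concave function $\psi$ must be differentiable. The ratio therefore equals $2\psi'(D^*(\tau))$.

3. *It satisfies $\int_0^\infty A(D^*(\tau))\,\tau^{-2}\,d\tau\le1$.* The function $V(\tau)=\min(A+\tau\psi)$ is concave, and $V'=\psi(D^*)$ almost everywhere. The integrand is thus $-(V/\tau)'$, while $0\le V/\tau\le\psi(1)\le1$.

Let $T^*(D)=\inf\{\tau:D^*(\tau)\le D\}$. Take $D'\ge D$ with $T(D')<\infty$, and put $\tau=T(D')\,x(D)/x(D')\ge T(D')$. Property 2 and (6) give
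$$\frac{x(D^*(\tau))}\tau\ge\frac{x(D')}{T(D')}=\frac{x(D)}\tau .$$
Hence $T^*(D)\le\tau$. Taking the supremum over $D'$ yields $x(D)/T^*(D)\ge P(D)$.

Finally, $A(D^*)=\frac12\int_{D^*}^1x(D)\,dD$. Property 3 and Tonelli's theorem give
$$1\ge\frac12\int_0^1\frac{x(D)}{T^*(D)}\,dD\ge C(T).$$

### D.2 Sufficiency

Suppose that $C(T)\le1$ and that $T$ is not identically infinite. Add a nonnegative constant to $P$ so that $\frac12\int_0^1P=1$, and put $\psi_0(D)=\frac12\int_0^DP$.

Since $P$ is nonincreasing, there is a measure $\pi$ on $(0,1]$ with $\frac12P(D)=\int_{\lambda>D}\lambda^{-1}\,\pi(d\lambda)$ almost everywhere. Integrating shows that $\pi$ is a probability measure and that
$$\psi_0(D)=\int\min(D/\lambda,1)\,\pi(d\lambda).$$
Approximate $\pi$ weakly by uniform measures on finitely many points. By Lemma 2, for every $\eta>0$, some instance of Algorithm 1 has a profile $\psi$ with $\|\psi-\psi_0\|_\infty\le\eta$.

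Fix $\delta>0$, and let $\tau=T(D)<\infty$. For $D'\ge D$ we have $\tau P(D')\ge T(D')P(D')\ge x(D')$. Hence $A+\tau\psi_0$ is nondecreasing on $[D,1]$. For the profile $\psi$, this gives
$$\Psi_\delta(D')-\Psi_\delta(D)\ge\tfrac12\delta(D'-D)-2\tau\eta\qquad(D'\ge D).$$
By Theorem 1, the limiting error at this deadline is at most $D+4T(D)\eta/\delta$.

Choose $D_1$ with $T(D_1)<\infty$ within $\delta/2$ of $\inf\{D:T(D)<\infty\}$, and take $\eta=\delta^2/(8T(D_1))$. For $D\ge D_1$, the limiting error at deadline $T(D)$ is at most $D+\delta/2$. For $D<D_1$ with $T(D)<\infty$, the client has at least as many packets as at deadline $T(D_1)$. Its limiting error is then at most $D_1+\delta/2\le D+\delta$. ∎

## Appendix E: Proof of Theorem 3

We use the auxiliary-noise method of Ozarow (1980) and Tian, Mohajer, and Diggavi (2009).

Let $H_s(a)$ be the entropy of $s$ consecutive labels $m_t$, given $Y_a$, all the maps $\Phi_t$, and the arrival time. A uniform arrival time makes the conditional entropies of successive labels nonincreasing. Hence $H_s(a)/s$ is nonincreasing in $s$. For $0<a_0<\dots<a_J$ and $1\le s_1\le\dots\le s_J$, telescoping gives
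$$B\ge\frac{H_{s_1}(a_0)}{s_1}\ge\sum_{j=1}^J\frac{H_{s_j}(a_{j-1})-H_{s_j}(a_j)}{s_j}.\tag{7}$$
The labels are functions of $\theta$, so (F1) gives $-H_s'(a)=\frac d2\big(D_0(a)-D_s(a)\big)$. A linear correction of the estimate available at warm start $\delta$ gives
$$D_s(a)\le\frac1{1/D_s(\delta)+a-\delta}\qquad(a\ge\delta).$$

Take error levels $z_1\ge\dots\ge z_J$ with finite deadlines, and set $s_j=\lfloor T(z_j)d/B\rfloor$. These numbers are positive for small $\delta$ and large $d$, because $z_j<1$. In (7), let $d\to\infty$ using (3), then let $\delta\to0$, and substitute $y=1/(1+a)$. With $x(z)=1/z-1$, we obtain, for any $1>y_0>\dots>y_J>0$,
$$\sum_{j=1}^J\frac1{2T(z_j)}\int_{y_j}^{y_{j-1}}\frac{x(z_j)}{1+x(z_j)\,y}\,dy\le1 .\tag{8}$$

*The factor two.* We may assume that $T$ is not identically infinite. Fix a finite set of levels with finite deadlines that contains a level at least $y_0$. Let $z_j$ maximize $x(z)/T(z)$ over its members $z\ge y_{j-1}$, with ties broken toward the smallest. Then $z_j$ is nonincreasing in $j$, and $x(z_j)\,y\le1$ in the $j$-th integral. Enlarging the finite set, (8) gives
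$$\frac14\sum_jP(y_{j-1})\,(y_{j-1}-y_j)\le1 .$$
These are lower Riemann sums of the monotone function $P$, so $C(T)\le2$. Since $C(2T)=C(T)/2$, Theorem 2 shows that Algorithm 1 achieves $2T$.

*The slowdown.* Let $\Lambda=\ln(1/\varepsilon)$. For $1\le j\le\Lambda-\ln\Lambda$, take $y_{j-1}=e^{-j+1/2}$, $y_j=e^{-j-1/2}$ and $z_j=e^{-j}/j\ge\varepsilon$. Then $2T(z_j)=\kappa(j+\ln j)$. On the $j$-th interval, $x(z_j)\,y\ge(j-1)e^{-1/2}$, so the $j$-th integral in (8) equals $1-O(1/j)$. Therefore
$$\kappa\ge\sum_{j\le\Lambda-\ln\Lambda}\frac{1-O(1/j)}{j+\ln j}=\ln\Lambda-O(1).\qquad∎$$
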